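# The Price of Wiehagen's Thesis: Enumeration versus Minimal Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiehagen's Thesis says that whatever can be learned in the limit can be learned by moving forward through a fixed list of conjectures. Kötzing formalized the thesis and proved it, for full information and for iterative learners, under all pseudo-semantic restrictions. We show that the formalized thesis fails for the classical criteria that bound the size of the final program, and we determine by how much.

Let $B$ be the busy beaver function of the second jump. In every Kolmogorov numbering there is a class that is learnable with exactly minimal programs, yet forces every enumerative learner, for infinitely many $n$, to converge to a program above $B(n)$ on a function with a program of index $O(n)$. For a class learnable within a constant factor of the minimal index, we obtain this for all $n\ge 1$. The bound is optimal up to the constant. Nearly minimal identification violates the thesis in every acceptable numbering, even for iterative, consistent and monotone learning. Relative to an oracle below the halting problem, it satisfies the thesis if and only if the oracle is superhigh.

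**1998 ACM Subject Classification** I.2.6 Learning

**Keywords and phrases** Inductive Inference, Wiehagen's Thesis, Minimal Programs, Superhigh Oracles

## 1 Introduction

A learner in Gold's model [10] reads the values of a computable function $g$ one at a time and conjectures a program after each. It *Ex-learns* $g$ if its conjectures stabilize on a program for $g$. Suppose, for example, that $g$ is known to be zero almost everywhere. The learner can then list programs for all such functions and always conjecture the first one that fits the data. This learner works *by enumeration*: it has one list of candidates and only moves forward in it.

Wiehagen [18] proposed that, for every learning criterion, learning can be brought into such a form. Kötzing [14] made this precise. He proved it for full information and iterative learning under every *pseudo-semantic* restriction, that is, every restriction that survives replacing conjectures by equivalent ones without adding mind changes. He also found four exceptions: prediction, forced oscillation, transductive learning, and learning in certain non-standard programming systems. Each of these departs from Gold's basic setting, in which a learner with full information converges to one program in a standard system.

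Within that setting there is a much-studied requirement that is not pseudo-semantic: the final program should be small. Freivalds [8] introduced identification of *minimal* programs and of *nearly minimal* ones, where the final program is bounded by a computable function of the minimal one (see also [3, 7, 13]). The proof of the thesis in [14] pads a conjecture anew each time the learner comes back to it, and so gives up control over size. We ask whether a better construction could avoid this loss.

The answer is no, and the loss is as large as it can be for any convergent learner. We work in a Kolmogorov numbering, a programming system into which all others translate with linear overhead. Let $B(n)$ be the largest element of a finite c.e. set with index at most $n$. This function eventually exceeds every limit computable function. On functions with a program at most $n$, any Ex-learner converges to programs at most $B(O(n))$ (Theorem 6).

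In Theorem 9 we give a class that is learnable within a constant factor of the minimal program, but on which every enumerative learner reaches this worst case, up to the constant, for all $n\geq 1$. In Theorem 11 we give a class that is learnable with *exactly* minimal programs and has the same lower bound for infinitely many $n$. Thus, among non-decreasing size bounds $f(n)\ge n$, the thesis has a threshold at $B$, up to constant factors in the argument (Corollary 12). Theorem 13 shows that nearly minimal identification violates the thesis also for iterative, consistent and monotone learning. All these lower bounds use only that the learner never returns to a correct program it has left. They therefore apply to conservative and strongly decisive learners as well.

We then ask how much additional computing power restores the thesis. Adleman and Blum [2] showed that an oracle permits Ex-learning of all computable functions iff it is high. In Theorem 16 we show that it permits doing so by enumeration and with nearly minimal programs iff it is *superhigh*. In Theorem 17 we show that, for oracles below the halting problem, the thesis for nearly minimal identification holds exactly for the superhigh ones. The single class of Theorem 9 is a counterexample for all the others.

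The closest earlier work is on *learning by erasing*, whose basic form is enumeration along the particular list $0,1,2,\dots$. Jain, Kinber and Wiehagen [12] showed that erasing is weaker than learning in the limit for minimal programs, and [11] studies this in Kolmogorov numberings. Our lower bounds hold for every list, and they persist when the enumerative learner is granted any limit computable overhead. Kinber [13] showed that computable size bounds restrict learning, and limit computable ones do so too (see [3]). Those results concern classes on which *no* learner finds small programs, so they do not separate enumerative learners from others.

Several of our tools have classical sources. Our classes combine self-describing functions with functions of finite support, as in the non-union theorem of Blum and Blum [5]. Identifying a minimal program as one of boundedly many candidates follows work on Kolmogorov numberings (see [9]), and Lemma 10 adapts a counting argument of Chaitin [6]. Section 5 uses the waiting-time idea of [2] and the argument behind Arslanov's completeness criterion [4].

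Throughout, the thesis is understood as formalized in [14]. In particular, the size of a conjecture is its index in the fixed programming system, not its position in the learner's list.

## 2 Mathematical Preliminaries

For computability theory we refer to [16]. We write $\mathcal R$ for the set of total computable functions, $g[n]$ for the sequence $g(0),\dots,g(n-1)$, and $|\sigma|$ for the length of a finite sequence $\sigma$. Concatenation is written by juxtaposition. A class of functions is *dense above* $\rho$ if every finite $\sigma\supseteq\rho$ is extended by a member of the class. It is *dense* if it is dense above the empty sequence.

A *programming system* is a uniformly partial computable sequence $(\psi_i)_{i\in\mathbb N}$. We fix an arbitrary *Kolmogorov numbering* $\varphi$ (see [17]). This is a programming system such that, for every programming system $\psi$, there are $t\in\mathcal R$ and a positive integer $c$ with
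$$\forall i:\quad \varphi_{t(i)}=\psi_i\quad\text{and}\quad t(i)\le c(i+1).$$
We call $t$ a *linear translation* of $\psi$ with constant $c$. Since $\varphi$ is acceptable, we have the parametric recursion theorem and a computable 1-1 function $\mathrm{pad}$ with $\varphi_{\mathrm{pad}(i,k)}=\varphi_i$.

The least program for $g$ is $\mathrm{mp}(g)$. The domain of $\varphi_i$ is $W_i$, and $W_{i,s}$ is the finite part of it enumerated in $s$ steps. With the convention $\max\emptyset=0$, let
$$B(n)=\max\{\max W_i\mid i\le n,\ W_i\text{ finite}\}.$$
This is a version of the beeping busy beaver function [1]. A total function is *limit computable* if it is the pointwise limit of a uniformly computable sequence of total functions. Constants named $c$, $c'$ or $c_0$ are positive integers.

▶ **Lemma 1.**
1. *For every uniformly c.e. family $(V_i)$ there is $c$ such that $\max V_i\le B(cn)$ whenever $V_i$ is finite, $i\le n$ and $n\ge1$.*
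2. *For every limit computable $f$ and every $c$, we have $f(cn)<B(n)$ for almost all $n$.*

**Proof.** For (1), take a linear translation of a programming system whose $i$th function has domain $V_i$.

For (2), let $f=\lim_s f_s$. The sets $V_k=\{f_s(x)+1\mid s\in\mathbb N,\ x\le k^2\}$ are finite and uniformly c.e. Let $c'$ be their constant from (1), and let $k=\lfloor n/c'\rfloor$. For large $n$ we have $cn\le k^2$, so $f(cn)<\max V_k\le B(c'k)\le B(n)$. ◀

### 2.1 Learning Criteria

We use the framework of [14]. Until Section 5, learners are total computable functions. A $\mathbf G$-learner $h$ has full information: its conjecture sequence on $g$ is $p(n)=h(g[n])$. An $\mathbf{It}$-learner has an initial conjecture and computes $p(n+1)$ from $p(n)$, $n$ and $g(n)$. Every $\mathbf{It}$-learner induces a $\mathbf G$-learner with the same conjecture sequences. By default, "learner" means $\mathbf G$-learner.

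▶ **Definition 2.** A conjecture sequence $p$ on $g$ satisfies

- $\mathbf{Ex}$ if it converges to a program for $g$;
- $\mathbf{Cons}$ (consistent) if each $\varphi_{p(n)}$ extends $g[n]$;
- $\mathbf{Conf}$ (conformal) if no $\varphi_{p(n)}$ takes a value contradicting $g[n]$;
- $\mathbf{Mon}$ (monotone) if $\varphi_{p(n)}\subseteq\varphi_{p(n+1)}$ for all $n$;
- $\mathbf{PMon}$ (pseudo-monotone) if $\varphi_{p(n)}\cap g\subseteq\varphi_{p(n+1)}$ for all $n$;
- $\mathbf{Conv}$ (conservative) if $p(n+1)=p(n)$ whenever $\varphi_{p(n)}$ extends $g[n+1]$;
- $\mathbf{SDec}$ (strongly decisive) if $p$ is constant on $[i,k]$ whenever $\varphi_{p(i)}=\varphi_{p(k)}$;
- $\mathbf{SynNU}$ (syntactically non-U-shaped) if $p$ is constant on $[i,k]$ whenever $p(i)=p(k)$ is a program for $g$.

Restrictions are conjoined by juxtaposition. For $\beta\in\{\mathbf G,\mathbf{It}\}$, a class $\mathcal C\subseteq\mathcal R$ is *$\mathcal R\beta\delta$-learnable* if some $\beta$-learner satisfies $\delta$ on every member of $\mathcal C$. We call it a *$\delta$-learner for $\mathcal C$*.

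▶ **Definition 3.** For any $f:\mathbb N\to\mathbb N$, the restriction $\mathbf{Ex}^{\le f}$ requires $\mathbf{Ex}$ and $\lim p\le f(\mathrm{mp}(g))$. When $f$ is the identity, we write $\mathbf{Min}$. A *$\mathbf{Mex}$-learner* (nearly minimal learner) for $\mathcal C$ is an $\mathbf{Ex}^{\le f}$-learner for $\mathcal C$ for some computable $f$.

If $h$ is an $\mathbf{Ex}$-learner for $\mathcal C$, we write $h(g)$ for its final conjecture on $g\in\mathcal C$, and
$$\mathrm{size}_{h,\mathcal C}(n)=\max\{h(g)\mid g\in\mathcal C,\ \mathrm{mp}(g)\le n\}.$$

## 3 Learning by Enumeration with Size Bounds

We recall the formalization of the thesis, isolate the property that our lower bounds use, and prove the upper bound.

▶ **Definition 4** ([14, Definition 2]). A learner *learns by enumeration* if there is a 1-1 function $e\in\mathcal R$ such that, on each $g\in\mathcal R$, its conjecture sequence is $e\circ r$ for some non-decreasing $r$. A criterion *allows for learning by enumeration* if every class learnable under it is learnable under it by such a learner.

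For $\mathbf{Mex}$, the enumerative learner may use a larger computable bound than the original learner.

We say that $h$ *drops $q$ on $\sigma$* if $h(\sigma[x])=q\ne h(\sigma[y])$ for some $x<y\le|\sigma|$. It drops $q$ on a function if it does so on some initial segment.

▶ **Remark 5.** Learning by enumeration implies $\mathbf{SynNU}$, and so do $\mathbf{Conv}$ and $\mathbf{SDec}$. A $\mathbf{SynNUEx}$-learner $h$ for $\mathcal C$ does not drop $h(g)$ on $g$, for any $g\in\mathcal C$.

▶ **Theorem 6.** *For every $\mathbf{Ex}$-learner $h$ for a class $\mathcal C$, there is $c$ such that $\mathrm{size}_{h,\mathcal C}(n)\le B(cn)$ for all $n\ge1$. In particular, every $\mathcal R\mathbf{GEx}$-learnable class can be learned by enumeration within such a bound.*

**Proof.** The sets $V_i=\{h(\varphi_i[x])\mid \varphi_i[x]\text{ is defined}\}$ are uniformly c.e. If $g\in\mathcal C$ and $i=\mathrm{mp}(g)$, then $V_i$ is finite and contains $h(g)$. Now apply Lemma 1(1). The second claim follows because $\mathcal R\mathbf{GEx}$ allows for learning by enumeration [14, Theorem 10]. ◀

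Any two acceptable numberings differ by a computable permutation of the programs (Rogers' isomorphism theorem). Translating along this permutation preserves the restrictions of Definition 2, iterativeness and learning by enumeration. It also preserves the existence of a computable, or limit computable, size bound. Hence our results about $\mathbf{Mex}$ hold in *every acceptable numbering*, including the one used in [14].

For $\mathbf{Min}$, some assumption on the numbering is necessary. In some acceptable numberings only finite classes are $\mathbf{Min}$-learnable [8], and a finite class can be learned by listing its minimal programs first.

## 4 The Price of Enumeration

We first match the bound of Theorem 6 on a class that is learnable with linear overhead (Theorem 9). Then we remove the overhead (Theorem 11) and derive the threshold (Corollary 12). Finally, we treat iterative learning and further restrictions (Theorem 13).

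▶ **Definition 7.** Fix a computable bijection $\#$ from finite sequences to $\mathbb N$ with $\#\sigma\ge|\sigma|$. Let
$$N_\sigma=2^{\#\sigma},\qquad I_\sigma=\{v\mid 2N_\sigma\le v<4N_\sigma\}.$$
The intervals $I_\sigma$ partition $\{2,3,\dots\}$. For $v\in I_\sigma$, let $b_v=\sigma\,v\,0^\infty$.

We call $v\in I_\sigma$ *exposed* if $\varphi_p(|\sigma|)=v$ for some $p<N_\sigma$, and *exposed by time $t$* if some such computation halts within $t$ steps. If $v$ is not exposed, it is *fresh*. Let
$$\begin{aligned}
\mathcal F&=\{b_v\mid v\text{ is fresh}\},\\
\mathcal D_\ell&=\{g\mid g=\tau\,1\,0^\infty\text{ for some }\tau,\text{ and }\varphi_{g(\ell)}=g\},\\
\mathcal S&=\mathcal F\cup\mathcal D_0 .
\end{aligned}$$

Each $I_\sigma$ has at least $N_\sigma$ fresh elements, so $\mathcal F$ is dense. If $v\in I_\sigma$ is fresh, then $\mathrm{mp}(b_v)\ge N_\sigma$.

The idea of the lower bound is as follows. Density lets us make a learner drop any conjecture. A self-describing function does this to every small conjecture that the learner tries, and then settles down. A learner that may return to old conjectures loses nothing, but one that may not has used up its small programs. We prove this for several learners at once, since Theorem 11 needs that form.

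▶ **Lemma 8.** *Let $\rho$ be a sequence of length $\ell$, and let each of $h_0,\dots,h_K$ be an $\mathbf{Ex}$-learner for some class that is dense above $\rho$. Then there is $c$ such that, for every $n\ge1$, some $g\in\mathcal D_\ell$ with $\mathrm{mp}(g)\le cn$ has the following property: for each $k$, if $h_k$ converges on $g$ to some $q\le B(n)$, then $h_k$ drops $q$ on $g$.*

**Proof.** For each $k$ and each $\sigma\supseteq\rho$, the learner $h_k$ learns an extension of $\sigma0$ and an extension of $\sigma1$. Hence there is $\tau\supseteq\sigma$ with $h_k(\tau)\ne h_k(\sigma)$, and we can find one by search.

Given $i$ and $z$, let $\sigma_0=\rho\,z\,1$. At stage $s$, say that $k$ *requires attention* if $q=h_k(\sigma_s)$ satisfies $q\le\max W_{i,s}$ and $h_k$ does not drop $q$ on $\sigma_s$.

- If some $k$ requires attention, take the least one, find $\tau\supseteq\sigma_s$ with $h_k(\tau)\ne h_k(\sigma_s)$, and let $\sigma_{s+1}=\tau1$.
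- Otherwise let $\sigma_{s+1}=\sigma_s0$.

The function $\bigcup_s\sigma_s$ is total and computable uniformly in $i$ and $z$. By the parametric recursion theorem, we can choose $z=z(i)$ computably so that this function, call it $g_i$, equals $\varphi_{z(i)}$. A linear translation of $(g_i)_i$ gives $c'$ with $\mathrm{mp}(g_i)\le c'(i+1)$ for all $i$.

Suppose that $W_i$ is finite. Once we have acted for a pair $(k,q)$, the learner $h_k$ has dropped $q$, so we never act for this pair again. Thus the first case occurs only finitely often, and $g_i\in\mathcal D_\ell$. If $h_k$ converged on $g_i$ to some $q\le\max W_i$ without dropping it, then $k$ would require attention at all large stages, which is impossible.

Given $n$, choose $i\le n$ such that $W_i$ is finite with maximum $B(n)$. If there is no such $i$, then $B(n)=0$, and we let $i$ be a fixed index $i_0$ of the empty set. Then $g=g_i$ is as required, with $c=c'(i_0+2)$. ◀

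▶ **Theorem 9.** *There is $c_0$ such that $\mathcal S$ is $\mathcal R\mathbf{GEx}^{\le f}$-learnable for $f(n)=c_0(n+1)$. For every $\mathbf{SynNUEx}$-learner $h$ for $\mathcal S$, in particular for every $\mathbf{Ex}$-learner for $\mathcal S$ that learns by enumeration, there is $c$ with*
$$\forall n\ge1:\quad \mathrm{size}_{h,\mathcal S}(cn)>B(n).$$

**Proof.** Let $t_1$ be a linear translation of $(b_v)_v$, where $b_0$ and $b_1$ are nowhere defined. Let $t_2$ be a linear translation of $(\varphi_{\varphi_p(0)})_p$, where the $p$th function is nowhere defined if $\varphi_p(0)$ diverges. Let $c'$ be a constant for both.

On data $\tau$, our learner inspects the last nonzero value.

- If it is $v\ge2$, the learner outputs $t_1(v)$.
- If it is $1$, the learner outputs $t_2(p)$ for the least $p\le|\tau|$ such that $\varphi_p(0)=\tau(0)$ within $|\tau|$ steps.
- If these instructions give no output, it outputs $0$.

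On $b_v$ with $v\in I_\sigma$ fresh, the learner converges to the correct program $t_1(v)\le4c'N_\sigma\le4c'\,\mathrm{mp}(b_v)$. On $g\in\mathcal D_0$, it converges to $t_2(p)$ for the least $p$ with $\varphi_p(0)=g(0)$. This is a program for $\varphi_{g(0)}=g$, and $p\le\mathrm{mp}(g)$. So $c_0=4c'$ suffices.

The lower bound follows from Remark 5 and Lemma 8, applied with empty $\rho$ and the single learner $h$. ◀

To reach exactly minimal programs, we show that the minimal program is among the first few that take the right value at one argument. For $g\in\mathcal R$, let
$$\mathrm{rk}_\ell(g)=\bigl|\{p<\mathrm{mp}(g)\mid\varphi_p(\ell)=g(\ell)\}\bigr|.$$

▶ **Lemma 10.** *For every $\ell$ there is $K$ such that $\mathrm{rk}_\ell(g)\le K$ for all $g\in\mathcal D_\ell$.*

**Proof.** Let $Z_{k,m}$ be the set of all $z$ such that at least $4^k$ programs $p<2^{m+2k}$ satisfy $\varphi_p(\ell)=z$. These sets are uniformly c.e., and $|Z_{k,m}|\le2^m$.

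Define a programming system $\psi$ as follows. For $j<2^m$, the index $2^k\bigl(2(2^m+j)+1\bigr)$ waits for the $(j+1)$st element $z$ to be enumerated into $Z_{k,m}$ and then computes $\varphi_z$. This index determines $k$, $m$ and $j$, and it is less than $2^{k+m+2}$. All other indices compute the nowhere defined function. By linear translation, there is $c$ such that $\varphi_z$ has a program at most $c\,2^{k+m+2}$ whenever $z\in Z_{k,m}$.

Let $g\in\mathcal D_\ell$ with $\mathrm{rk}_\ell(g)\ge4^k$. Then $\mathrm{mp}(g)\ge4^k$, so $2^{n-1}<\mathrm{mp}(g)\le2^n$ for some $n\ge2k$. It follows that $g(\ell)\in Z_{k,n-2k}$. Since $g=\varphi_{g(\ell)}$, we get
$$2^{n-1}<\mathrm{mp}(g)\le c\,2^{n-k+2}.$$
Hence $2^k<8c$, which bounds the rank. ◀

▶ **Theorem 11.** *There is an $\mathcal R\mathbf{GMin}$-learnable class $\mathcal M$ of functions of finite support such that, for every $\mathbf{SynNUEx}$-learner $h$ for $\mathcal M$, there is $c$ with*
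$$\mathrm{size}_{h,\mathcal M}(cn)>B(n)\quad\text{for infinitely many }n.$$

**Proof.** We first find a replacement for $\mathcal F$ on which the rank is constant. Let $c'$ be the constant of a linear translation of $(b_v)_v$, so that $\mathrm{mp}(b_v)\le4c'N_\sigma$ for all $v\in I_\sigma$. For fixed $\sigma$, the $2N_\sigma$ sets
$$\{p<4c'N_\sigma\mid\varphi_p(|\sigma|)=v\},\qquad v\in I_\sigma,$$
are disjoint. One of them has at most $2c'$ elements, and for the corresponding $v$ we have $\mathrm{rk}_{|\sigma|}(b_v)\le2c'$. Let
$$\mathcal F_j=\{b_v\mid \exists\sigma:\ v\in I_\sigma\text{ and }\mathrm{rk}_{|\sigma|}(b_v)=j\}.$$
We have shown that $\mathcal F_0\cup\dots\cup\mathcal F_{2c'}$ is dense.

Some $\mathcal F_j$ with $j\le 2c'$ is therefore dense above some $\rho$. Otherwise we could extend the empty sequence $2c'+1$ times, each time excluding one more of these classes, and contradict the density of their union. Fix such $j$ and $\rho$, let $\ell=|\rho|$, and take $K$ from Lemma 10. For $k\le K$, let
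$$\mathcal M_k=\mathcal F_j\cup\{g\in\mathcal D_\ell\mid\mathrm{rk}_\ell(g)=k\}.$$

Each $\mathcal M_k$ has a $\mathbf{Min}$-learner. On data $\tau$, if the last nonzero value is at least $2$, let $x$ be its position and let $r=j$. If that value is $1$ and $|\tau|>\ell$, let $x=\ell$ and $r=k$. Output the $(r+1)$st smallest element of
$$\{p\le|\tau|\mid\varphi_p(x)=\tau(x)\text{ within }|\tau|\text{ steps}\}.$$
Output $0$ if these instructions give no result. On $g\in\mathcal M_k$, the numbers $x$ and $r$ stabilize with $r=\mathrm{rk}_x(g)$. Once all $p\le\mathrm{mp}(g)$ with $\varphi_p(x)=g(x)$ have appeared, the output is $\mathrm{mp}(g)$ forever.

We claim that some $\mathcal M_k$ can serve as $\mathcal M$. If not, each $\mathcal M_k$ has a $\mathbf{SynNUEx}$-learner $h_k$ such that, for every $c$,
$$\mathrm{size}_{h_k,\mathcal M_k}(cn)\le B(n)\quad\text{for almost all }n.$$
All $\mathcal M_k$ are dense above $\rho$, so Lemma 8 applies to $h_0,\dots,h_K$ and yields a constant $c$. Choose $n\ge 1$ such that the displayed inequality holds for this $c$ and all $k\le K$. Let $g\in\mathcal D_\ell$ be the function that the lemma provides for $n$.

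Then $g\in\mathcal M_k$ for $k=\mathrm{rk}_\ell(g)$. Since $\mathrm{mp}(g)\le cn$, we have $h_k(g)\le B(n)$. So $h_k$ drops its final conjecture on $g$, contradicting Remark 5. ◀

We can now locate the size bounds for which the thesis holds.

▶ **Corollary 12.** *Let $f:\mathbb N\to\mathbb N$ be non-decreasing with $f(n)\ge n$ for all $n$.*
1. *If, for every $c$, $f(cn)\le B(n)$ for almost all $n$, then $\mathcal R\mathbf{GEx}^{\le f}$ does not allow for learning by enumeration. This includes $\mathcal R\mathbf{GMin}$ and all cases in which $f$ is limit computable.*
2. *If, for every $c$, $f(n)\ge B(cn)$ for almost all $n$, then $\mathcal R\mathbf{GEx}^{\le f}$ allows for learning by enumeration.*

**Proof.** (1) The class $\mathcal M$ is $\mathcal R\mathbf{GEx}^{\le f}$-learnable. Every $\mathbf{Ex}^{\le f}$-learner $h$ for it satisfies $\mathrm{size}_{h,\mathcal M}\le f$, so by Theorem 11 it does not learn by enumeration. The last sentence follows from Lemma 1(2).

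(2) Let $\mathcal C$ be learnable. By Theorem 6, some $\mathbf{Ex}$-learner $h$ for $\mathcal C$ learns by enumeration along a list $e$ and satisfies $h(g)\le f(\mathrm{mp}(g))$ for all but finitely many $g\in\mathcal C$. Let $g_1,\dots,g_k$ be the exceptions and $q_1,\dots,q_k$ their minimal programs.

The new list consists of $q_1,\dots,q_k$, followed by the other entries of $e$ in their old order. On $\sigma$, the new learner outputs $q_l$ for the least $l$ such that $g_l$ extends $\sigma$. If there is no such $l$, it outputs the first entry of $e$, at or after $h(\sigma)$, that is not among $q_1,\dots,q_k$. This learner only moves forward in the new list. It converges to $q_l\le f(q_l)$ on $g_l$, and to $h(g)$ on every other $g\in\mathcal C$. ◀

Without size bounds, consistent, conformal and monotone learning can all be done by enumeration, both with full information and iteratively [14]. A single class shows that none of these results survives the requirement of nearly minimal programs.

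▶ **Theorem 13.** *There are $c_0$ and a class $\mathcal T$ that is $\mathcal R\mathbf{ItConsMonEx}^{\le f}$-learnable for $f(n)=c_0n$, but is not $\mathcal R\mathbf{GSynNUEx}^{\le F}$-learnable for any limit computable $F$.*

**Proof.** We define a programming system $\psi$. Call $a$ a *main label* if $a\in I_{(0,m,i)}$ for some $m$ and $i$. For such $a$, write $M=\varphi_m$, regard $M$ as a learner, and run the following construction. It halts its output if a required value of $M$ diverges.

Let $\sigma_0=(a)$. At stage $s$, let $\sigma=\sigma_s$ and $q=M(\sigma)$.

- If $q>\max W_{i,s}$, or if $M$ drops $q$ on $\sigma$, let $\sigma_{s+1}=\sigma0$.
- Otherwise *open a search at $\sigma$*. Test $y=0,1,2,\dots$ in turn until $M(\sigma v0^y)\ne q$ for some $v\in I_\sigma$. *Select* the least such $v$, and let $\sigma_{s+1}=\sigma\,v\,0^y\,a$.

Let $\psi_a=\bigcup_s\sigma_s$.

Next let $v\in I_\sigma$, where $\sigma$ begins with a main label $a$. Such a $v$ is not itself a main label. To compute $\psi_v$, wait until the construction for $a$ opens a search at $\sigma$, and then let $\psi_v$ extend $\sigma v$. Whenever the search rejects a value $y$, let $\psi_v$ extend $\sigma v0^{y+1}$. If the search ends and selects $v$, let $\psi_v$ copy $\psi_a$ from then on, which agrees with the values already defined. All remaining $\psi_u$, including $\psi_0$, are nowhere defined.

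Let $t$ be a linear translation of $\psi$ with constant $c$, and let $c_0=4c$. Our iterative learner starts with $t(0)$. On reading a value $u\ne0$ it conjectures $t(u)$, and on reading $0$ it keeps its conjecture. Let $\mathcal T$ consist of all $g\in\mathcal R$ on which this learner satisfies $\mathbf{ConsMonEx}^{\le f}$.

Now let $M=\varphi_m$ be a $\mathbf{SynNUEx}$-learner for $\mathcal T$. Let $W_i$ be finite, and let $a\in I_{(0,m,i)}$.

*Every search ends.* Suppose that the search at $\sigma$ does not. Then $\psi_u=\sigma$ for every nonzero value $u$ occurring in $\sigma$, and $\psi_v=b_v$ for every $v\in I_\sigma$. On $b_v$, the conjectures of our learner compute the nowhere defined function on empty data, then $\sigma$ on data of lengths $1,\dots,|\sigma|$, and then $b_v$. They are thus consistent and monotone. If $v$ is fresh, then
$$t(v)\le4cN_\sigma\le c_0\,\mathrm{mp}(b_v),$$
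so $b_v\in\mathcal T$. There are at least $N_\sigma\ge2$ fresh $v\in I_\sigma$, and $M$ converges to $M(\sigma)$ on all the corresponding $b_v$. This is a contradiction.

*Some $\psi_a$ belongs to $\mathcal T$.* Since every search ends, $\psi_a$ is total. Each search makes $M$ drop a new number $q\le\max W_i$, so there are finitely many searches. Hence $\psi_a$ has finite support, and its last nonzero value is $a$. Every nonzero value $u$ of $\psi_a$ satisfies $\psi_u=\psi_a$. So our learner is consistent and monotone on $\psi_a$, and it converges to the correct program $t(a)\le c_0N_{(0,m,i)}$.

As $\psi_a(0)=a$, the $2N_{(0,m,i)}$ functions $\psi_a$ with $a\in I_{(0,m,i)}$ are distinct. One of them, call it $g$, has $\mathrm{mp}(g)\ge N_{(0,m,i)}$. Thus $g\in\mathcal T$, and also $\mathrm{mp}(g)\le c_0N_{(0,m,i)}$.

*The final conjecture is large.* If $M(g)\le\max W_i$, then the construction makes $M$ drop $M(g)$ on $g$. By Remark 5, we therefore have $M(g)>\max W_i$. If $M$ obeyed the size bound $F$, it would follow that
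$$B(n)<\max\{F(x)\mid x\le c_0N_{(0,m,i)}\text{ for some }i\le n\}$$
for all large $n$. For limit computable $F$, the right-hand side is limit computable in $n$. This contradicts Lemma 1(2). ◀

Since $\mathbf{Cons}$ implies $\mathbf{Conf}$ and $\mathbf{Mon}$ implies $\mathbf{PMon}$, Remark 5 gives the following.

▶ **Corollary 14.** *Let $\beta\in\{\mathbf G,\mathbf{It}\}$, and let $\delta$ be a possibly empty conjunction of $\mathbf{Conf}$, $\mathbf{Cons}$, $\mathbf{Mon}$ and $\mathbf{PMon}$. Let $f$ be limit computable with $f(n)\ge c_0n$ for all $n$, where $c_0$ is as in Theorem 13. Then $\mathcal R\beta\delta\mathbf{Ex}^{\le f}$ allows neither for learning by enumeration, nor for conservative learning, nor for strongly decisive learning.*

## 5 Enumeration with an Oracle

We now let the learner and its list $e$ be total $A$-computable functions. Conjectures remain ordinary $\varphi$-programs, and the size bound of a $\mathbf{Mex}$-learner remains computable without the oracle.

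Recall that $A$ is *high* if $\emptyset''\le_TA'$, and *superhigh* if $\emptyset''\le_{tt}A'$. Some high c.e. sets are not superhigh [15]. We use a standard form of the limit lemma: $Y\le_{tt}A'$ iff $Y(i)=\lim_s\alpha(i,s)$ for an $A$-computable $\{0,1\}$-valued $\alpha$ whose number of changes at $i$ is bounded by a computable function of $i$.

Every high oracle gives a $\mathbf{Min}$-learner for all of $\mathcal R$. The learner approximates the set of total programs, and outputs the least program that currently appears total and has not been seen to contradict the data. We show that enumeration requires more.

The construction of Lemma 8 is not available here, because a computable function cannot react to an $A$-computable learner. Instead we build the function without looking at the learner, and read information off the learner's response.

▶ **Lemma 15.** *Let $\mathcal S\subseteq\mathcal C\subseteq\mathcal R$, and let $h$ be an $A$-computable $\mathbf{Mex}$-learner for $\mathcal C$ that satisfies $\mathbf{SynNU}$ on $\mathcal C$. For every computable $\gamma:\mathbb N^2\to\{0,1\}$ there is $Y\le_{tt}A'$ such that, for all $i$:*
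1. *if $\gamma(i,s)=0$ for almost all $s$, then $i\notin Y$;*
2. *if $\gamma(i,s)=1$ for almost all $s$, then $i\in Y$;*
3. *if $\mathcal C=\mathcal R$ and $\gamma(i,s)=1$ for infinitely many $s$, then $i\in Y$.*

**Proof.** Let $f$ be a computable non-decreasing size bound for $h$.

Let $d(\sigma)$ be the least $t$ such that every $v\in I_\sigma$ is exposed by time $t$ or satisfies $h(\sigma v0^y)\ge N_\sigma$ for some $y\le t$. For fresh $v$, the learner converges on $b_v$ to a program at least $N_\sigma$. Hence $d$ is total and $A$-computable.

Let $D(\sigma,t)=\sigma\,v\,0^t\,1$, where $v$ is the least element of $I_\sigma$ that is not exposed by time $t$. The function $D$ is computable without the oracle. By the choice of $d$,
$$h(\sigma)<N_\sigma\ \text{ and }\ t\ge d(\sigma)\quad\Longrightarrow\quad h\text{ drops }h(\sigma)\text{ on }D(\sigma,t).\tag{1}$$

Given $i$ and $z$, let $m=f(z)$ and $\sigma_0=z\,1^{m+1}$. Define
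$$\sigma_{s+1}=\begin{cases}\sigma_s,&\text{if }\gamma(i,s+1)=0;\\ D(\sigma_s,s),&\text{if }\gamma(i,s)=0\text{ and }\gamma(i,s+1)=1;\\ \sigma_s0,&\text{if }\gamma(i,s)=\gamma(i,s+1)=1.\end{cases}$$
By the parametric recursion theorem, choose $z=z(i)$ computably so that $\varphi_z=\bigcup_s\sigma_s$. Then $m$ is computable from $i$, and $m<N_{\sigma_s}$ for all $s$.

Write $q_s=h(\sigma_s)$. Let $\alpha(i,s)=1$ if all of the following hold, and $\alpha(i,s)=0$ otherwise:

- (a) $q_s\le m$;
- (b) $h$ does not drop $q_s$ on $\sigma_s$;
- (c) $\gamma(i,s)=1$ or $s<d(\sigma_s)$.

We use the following observation.

> $(*)$ Suppose that (a) holds and (c) fails at stage $s$. Then (c) keeps failing as long as the sequence is not extended. If the sequence is ever extended, $h$ drops $q_s$ on the first extension.

Indeed, the sequence stays unchanged exactly as long as $\gamma(i,\cdot)$ stays $0$. Its first extension is $D(\sigma_s,s')$ for some $s'\ge s\ge d(\sigma_s)$, so (1) applies.

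We now count the changes of $\alpha(i,\cdot)$. Suppose $\alpha(i,s)=1$ and $\alpha(i,s+1)=0$. We claim that no $s'>s$ has both $\alpha(i,s')=1$ and $q_{s'}=q_s$. If $h$ drops $q_s$ on $\sigma_{s+1}$, this follows from (b). Otherwise $q_{s+1}=q_s$, and (a) and (b) hold at stage $s+1$. So (c) fails at that stage, and the claim follows from $(*)$.

Each change from $1$ to $0$ thus uses up a different number in $\{0,\dots,m\}$. Hence $\alpha(i,\cdot)$ changes at most $2m+3$ times, and its limit defines a set $Y\le_{tt}A'$.

Under the hypothesis of item 1, the sequence $\sigma_s$ is eventually constant and (c) eventually fails. So $i\notin Y$.

Under the hypothesis of item 2 or 3, the sequence is extended infinitely often, so $g=\varphi_z$ is total. Moreover $g\in\mathcal C$; for item 2 this holds because $g\in\mathcal D_0$. Thus $h$ converges on $g$ to some $q\le f(\mathrm{mp}(g))\le m$ and never drops $q$. At all large stages we have $q_s=q$, and (a) and (b) hold. By $(*)$, condition (c) holds at these stages too. So $i\in Y$. ◀

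▶ **Theorem 16.** *For every set $A$, the following are equivalent.*
1. *$A$ is superhigh.*
2. *$\mathcal R$ has an $A$-computable $\mathbf{Mex}$-learner that learns by enumeration.*
3. *$\mathcal R$ has an $A$-computable $\mathbf{Mex}$-learner that satisfies $\mathbf{SynNU}$.*

**Proof.** Item 2 implies item 3 by Remark 5.

Assume item 3. Apply Lemma 15 with $\gamma(i,s)=1$ iff $W_{i,s+1}\ne W_{i,s}$. We obtain $\{i\mid W_i\text{ is infinite}\}\le_{tt}A'$. This set is $\Pi^0_2$-complete, so $A$ is superhigh.

Assume item 1. Let $\alpha$ be an $A$-computable approximation to $\{i\mid\varphi_i\text{ is total}\}$ that changes at most $u(i)$ times at $i$, where $u$ is computable. Let $k(i,s)$ be the total number of changes of $\alpha(0,\cdot),\dots,\alpha(i,\cdot)$ up to stage $s$. Its limit $k_i$ is at most $u(0)+\dots+u(i)$.

Build a list $e$ as follows. At stage $s$, go through $i=0,\dots,s$ in order. Append $\mathrm{pad}(i,k(i,s))$ if $\alpha(i,s)=1$ and this program is not yet listed. The list is 1-1 and $A$-computable. It contains $\mathrm{pad}(i,k_i)$ iff $\varphi_i$ is total, so it is infinite.

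The entries $\mathrm{pad}(i,k_i)$ appear in increasing order of $i$. Indeed, when $\mathrm{pad}(i,k_i)$ is appended, the approximations at all $j\le i$ have settled. So $\mathrm{pad}(j,k_j)$ is already listed for every $j<i$ with $\varphi_j$ total.

Say that $\sigma$ *refutes* the entry $\mathrm{pad}(i,k)$ if $k(i,|\sigma|)>k$, or if some $\varphi_i(x)$ with $x<|\sigma|$ halts within $|\sigma|$ steps with a value other than $\sigma(x)$. An entry refuted by $\sigma$ is refuted by all extensions of $\sigma$. The entries never refuted on $g\in\mathcal R$ are exactly the $\mathrm{pad}(i,k_i)$ with $\varphi_i=g$. In particular, every $\sigma$ leaves some entry unrefuted.

Let $h(\sigma)$ be the first entry not refuted by $\sigma$. Then $h$ is total and learns by enumeration. On $g$ it converges to $\mathrm{pad}(i,k_i)$ for $i=\mathrm{mp}(g)$, which is bounded by a computable function of $i$. This proves item 2. ◀

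Below the halting problem, superhighness is needed already for the class $\mathcal S$, which an unrestricted learner handles with linear overhead and no oracle.

▶ **Theorem 17.** *For every $A\le_T\emptyset'$, the following are equivalent.*
1. *$A$ is superhigh.*
2. *Every class with an $A$-computable $\mathbf{Mex}$-learner has one that learns by enumeration.*
3. *$\mathcal S$ has an $A$-computable $\mathbf{Mex}$-learner that satisfies $\mathbf{SynNU}$ on $\mathcal S$.*

**Proof.** Item 1 implies item 2 by Theorem 16. Item 2 implies item 3 by Theorem 9 and Remark 5.

Assume item 3. Let $\theta$ be a $\{0,1\}$-valued partial $\emptyset'$-computable function. Running its computation for $s$ steps with the stage-$s$ approximation to $\emptyset'$ gives a computable $\{0,1\}$-valued $\gamma$ with $\lim_s\gamma(i,s)=\theta(i)$ whenever $\theta(i)$ is defined. Items 1 and 2 of Lemma 15 therefore yield:

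> $(\dagger)$ Every $\{0,1\}$-valued partial $\emptyset'$-computable function has a total $\{0,1\}$-valued extension that is truth-table reducible to $A'$.

Since $A\le_T\emptyset'$, both $A'$ and $\emptyset''$ are c.e. in $\emptyset'$. Fix increasing $\emptyset'$-computable enumerations $(U_s)$ of $A'$ and $(V_s)$ of $\emptyset''$ by finite sets.

By $(\dagger)$, there is a truth-table reduction $\Gamma$ such that $\Gamma^{A'}(k)\ne\varphi^{\emptyset'}_k(k)$ whenever the latter is defined and lies in $\{0,1\}$. By the relativized s-m-n theorem, there is a computable function $k(n)$ such that
$$\varphi^{\emptyset'}_{k(n)}(x)=\Gamma^{U_s}(x)\quad\text{for the least }s\text{ with }n\in V_s,$$
where the value is undefined if there is no such $s$. Let $Q_n$ be the finite set of queries that $\Gamma$ makes on input $k(n)$.

Suppose that $n\in\emptyset''$, and let $s$ be least with $n\in V_s$. Then
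$$\Gamma^{U_s}(k(n))=\varphi^{\emptyset'}_{k(n)}(k(n))\ne\Gamma^{A'}(k(n)),$$
so $A'\cap Q_n\not\subseteq U_s$. Consequently, for all $n$ and $t$,
$$A'\cap Q_n\subseteq U_t\quad\Longrightarrow\quad V_t(n)=\emptyset''(n).$$

For a finite set $E$, let $\theta(n,E)=V_t(n)$ for the least $t$ with $E\subseteq U_t$, if there is one. By $(\dagger)$, the function $\theta$ has a total extension $P\le_{tt}A'$. Then
$$\emptyset''(n)=P(n,A'\cap Q_n).$$
To evaluate this, ask the queries in $Q_n$ together with those needed for $P(n,E)$, for all $E\subseteq Q_n$. This is a truth-table reduction of $\emptyset''$ to $A'$, so $A$ is superhigh. ◀

We leave open whether items 1 and 2 of Theorem 17 are equivalent for arbitrary oracles.

## References

1. S. Aaronson. The Busy Beaver frontier. *SIGACT News*, 51(3):32–54, 2020.
2. L. Adleman and M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, 56:891–900, 1991.
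3. A. Ambainis, J. Case, S. Jain, and M. Suraj. Parsimony hierarchies for inductive inference. *Journal of Symbolic Logic*, 69:287–327, 2004.
4. M. Arslanov. On some generalizations of a fixed point theorem. *Soviet Mathematics (Iz. VUZ)*, 25(5):1–10, 1981.
5. L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
6. G. Chaitin. Information-theoretic characterizations of recursive infinite strings. *Theoretical Computer Science*, 2:45–48, 1976.
7. K. Chen. Tradeoffs in the inductive inference of nearly minimal size programs. *Information and Control*, 52:68–86, 1982.
8. R. Freivalds. Minimal Gödel numbers and their identification in the limit. In *Proc. of MFCS*, pages 219–225, 1975.
9. R. Freivalds and S. Jain. Kolmogorov numberings and minimal identification. *Theoretical Computer Science*, 188:175–194, 1997.
10. E. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
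11. S. Jain, E. Kinber, S. Lange, R. Wiehagen, and T. Zeugmann. Learning languages and functions by erasing. *Theoretical Computer Science*, 241:143–189, 2000.
12. S. Jain, E. Kinber, and R. Wiehagen. On learning and co-learning of minimal programs. In *Proc. of ALT*, 1996.
13. E. Kinber. On a theory of inductive inference. In *Proc. of FCT*, pages 435–440, 1977.
14. T. Kötzing. A solution to Wiehagen's Thesis. In *Proc. of STACS*, pages 494–505, 2014. Journal version in *Theory of Computing Systems*, doi:10.1007/s00224-016-9678-0. Statement numbers refer to the conference version.
15. J. Mohrherr. A refinement of low$_n$ and high$_n$ for the r.e. degrees. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 32:5–12, 1986.
16. H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
17. C. Schnorr. Optimal enumerations and optimal Gödel numberings. *Mathematical Systems Theory*, 8:182–191, 1974.
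18. R. Wiehagen. A thesis in inductive inference. In *Proc. of the Workshop on Nonmonotonic and Inductive Logic*, pages 184–207, 1991.
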